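\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}
\title{Perturbation bounds for extended vertical LCPs with diagonally dominant multilevel Toeplitz blocks: a Fourier criterion for two blocks and undecidability for three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the extended vertical linear complementarity problem (EVLCP) whose blocks have positive diagonals, are strictly diagonally dominant, and are generated by finite constant stencils on $\Z^d$. The perturbation bound of Wu, Li and Wang is then of order $1/\sigma$, where $\sigma$ is the dominance margin. We determine how far it can be improved when the off-diagonal coefficients are fixed. The optimal constant in the infinity norm, taken over all finite grids, either equals $1/\sigma$ for every $\sigma>0$ or stays bounded as $\sigma\to0$. For two blocks, in every dimension, an explicit Fourier condition on the signs of the coefficients tells which case occurs. For three blocks and $d\ge2$, with the stencils as input, the question is undecidable, even if every pair of blocks is in the bounded case. For such triples the constants in the bounded case are not majorized by any computable function of the stencil radius.
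\end{abstract}

\section{Introduction}
Given $\mathbf M=(M_0,\ldots,M_k)$ with $M_i\in\R^{n\times n}$ and $\mathbf q=(q_0,\ldots,q_k)$ with $q_i\in\R^n$, the extended vertical linear complementarity problem EVLCP$(\mathbf M,\mathbf q)$ asks for $x\in\R^n$ satisfying, componentwise,
\begin{equation}\label{evlcp}
\min\{M_0x+q_0,\ M_1x+q_1,\ldots,\ M_kx+q_k\}=0 .
\end{equation}
It is uniquely solvable for all $\mathbf q$ exactly when $\mathbf M$ has the row $\mathcal W$-property \cite{GS}. Let $\mathcal D$ be the set of tuples $(D_0,\ldots,D_k)$ of nonnegative diagonal matrices with sum $I$. The row $\mathcal W$-property is equivalent to the nonsingularity of $S=\sum_iD_iM_i$ for all these tuples \cite[Lemma 2.2]{WLW}. Extending the work of Chen and Xiang \cite{CX}, Wu, Li and Wang introduced
\[
\alpha_i(\mathbf M)=\max_{\mathcal D}\|S^{-1}D_i\|_p
\]
and obtained the following estimates.

\begin{lemma}[Section 3.1 and Theorem 3.5 of \cite{WLW}]\label{wlw}
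Let $\mathbf M$ have the row $\mathcal W$-property, and let $x$ and $y$ solve EVLCP$(\mathbf M,\mathbf q)$ and EVLCP$(\mathbf M,\tilde{\mathbf q})$.
\begin{description}
\item $(a)$ For some tuple in $\mathcal D$ we have $x-y=S^{-1}\sum_iD_i(\tilde q_i-q_i)$. Hence $\|x-y\|_p\le\sum_i\alpha_i(\mathbf M)\|\tilde q_i-q_i\|_p$.
\item $(b)$ Suppose that in every row of every block the diagonal entry exceeds the sum of the moduli of the other entries by at least $\sigma>0$. Then $\alpha_i(\mathbf M)\le1/\sigma$ for $p=\infty$.
\end{description}
\end{lemma}

Part (b) goes back to Varah's inequality \cite{Varah}, and there are error bounds of the same type in \cite{ZCX,WW}. All of them ignore the signs of the off-diagonal entries and blow up as $\sigma\to0$. Good behaviour of the individual blocks is no substitute for the margin \cite[Remark 3.3]{WLW}.

The application in \cite[Example 5.3]{WLW} is a difference scheme for a Hamilton--Jacobi--Bellman (HJB) equation, in which each block repeats one stencil over a grid. For a single stencil the influence of the signs can be read off from its Fourier symbol. We ask what happens for several stencils.

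A \emph{stencil} is a finitely supported function $f:\Z^d\to\R$. We call it \emph{critical} if $f(0)=\sum_{v\ne0}|f(v)|>0$. A tuple $\mathbf f=(f_0,\ldots,f_k)$ of critical stencils, a margin $\sigma\ge0$ and a finite nonempty grid $G\subset\Z^d$ define $\mathbf M(\sigma,G)$ by
\begin{equation}\label{blocks}
M_i=\sigma I+\big(f_i(y-x)\big)_{x,y\in G},\qquad i=0,\ldots,k.
\end{equation}
Using one margin for all blocks is no restriction, because each term of \eqref{evlcp} can be multiplied by a positive number. Let $\Lip_p(\mathbf M)$ be the least constant for which
\[
\|x-y\|_p\le\Lip_p(\mathbf M)\max_i\|\tilde q_i-q_i\|_p
\]
always holds, and for $\sigma>0$ put
\[
K_p(\sigma)=\sup_G\ \Lip_p\big(\mathbf M(\sigma,G)\big).
\]
Lemma \ref{wlw} gives $K_\infty(\sigma)\le(k+1)/\sigma$. We call $\mathbf f$ \emph{uniformly stable} if $\sup_{\sigma>0}K_\infty(\sigma)<\infty$. Our results for critical stencils are as follows.
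\begin{itemize}
\item Either $K_\infty(\sigma)=1/\sigma$ for all $\sigma>0$, or all $\alpha_i$ are bounded independently of $\sigma$, $G$ and $p$ (Theorem \ref{dich}).
\item For $k=1$ and every $d$, the first case occurs exactly when some frequency $\xi\in\R^d$ satisfies the explicit inequalities \eqref{fourier}. This condition is decidable (Theorem \ref{two} and Corollary \ref{dec}).
\item For $k=2$ and $d=2$, uniform stability is undecidable, even if all off-centre coefficients are $0$ or $\pm1$ and every pair of the stencils is uniformly stable (Theorem \ref{three}). Hence, for fixed $d$ and $k$ and rational stencils of arbitrary radius, the problem is decidable if and only if $d=1$ or $k\le1$.
\item For $k=d=2$, the finite values of $\sup_\sigma K_\infty(\sigma)$ have no computable majorant in terms of the stencil radius (Corollary \ref{growth}). Stability of consistent, not necessarily monotone, schemes for a model HJB equation with three controls on the two-dimensional torus is also undecidable (Corollary \ref{hjb}).
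\end{itemize}

The second and third items are the main results. The first is a lattice version of the classical sign criterion for singularity of a weakly diagonally dominant matrix (see \cite{Kol}). The hardness results that we know for complementarity problems, such as \cite{Coxson,LLY}, concern finite matrices and decidable questions. The recent Fourier criteria of \cite{BM} treat multidimensional linear systems with the same equation at every point, whereas here each point chooses its stencil. Undecidability is known for boundedness of matrix products \cite{BT} and, through Wang tiles, for spectral gaps \cite{CPW} and polynomial difference equations \cite{PSW}. The aim of compressing an arbitrary tile set into a fixed number of objects is taken from \cite{Oll,GT}. Our proof for two blocks counts sign changes in the manner of Sturm. Its passage from a path-independent count to a homomorphism resembles the winding number argument for abelian Cayley graphs in \cite{KS}. We know of no earlier exact criterion or undecidability result for the family \eqref{blocks}.

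Section 2 collects tools. Section 3 proves the dichotomy and the Fourier criterion, and Section 4 treats three blocks. Examples and concluding comments follow in Sections 5 and 6.

\medskip
We end this section with notation. Let $\N=\{0,1,\ldots\}$ and $1\le p\le\infty$. A \emph{row representative} of $\mathbf M$ is a matrix $S$ for which all $D_i$ have entries $0$ or $1$. Put
\[
V_i=\{v\ne0: f_i(v)\ne0\},\qquad s_i(v)=-\operatorname{sign}f_i(v)\quad(v\in V_i).
\]
The \emph{radius} $\rho$ of $\mathbf f$ is the largest $\|v\|_\infty$ with $v\in\bigcup_iV_i$. For $u:\Z^d\to\{-1,0,1\}$, a point $x$ \emph{obeys} $f_i$ if
\[
u(x)\neq0\quad\text{and}\quad u(x+v)=s_i(v)u(x)\ \text{ for all }v\in V_i .
\]
We call $u$ a \emph{mode} of $\mathbf f$ if every point with $u(x)\ne0$ obeys at least one $f_i$. The tuple $\mathbf f$ is \emph{resonant} if it has a mode that is not identically zero.

\section{Some lemmas}
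The first lemma turns norms of inverses into actual sensitivities.

\begin{lemma}\label{rep}
If $\mathbf M$ has the row $\mathcal W$-property and $S$ is a row representative, then $\Lip_p(\mathbf M)\ge\|S^{-1}\|_p$.
\end{lemma}
\pf Let $q_i=(I-D_i)(1,\ldots,1)^T$, so that $x=0$. For any $z$ and sufficiently small $\epsilon>0$, the solution for $\tilde q_i=q_i-\epsilon z$ is $y=\epsilon S^{-1}z$. \epf

\begin{lemma}[Choquet and Deny \cite{CD}]\label{cd}
Let $B$ be a finite nonempty subset of an abelian group. If a bounded real function on the group satisfies $g(x)=|B|^{-1}\sum_{b\in B}g(x+b)$ for all $x$, then $g(x+b)=g(x)$ for all $x$ and all $b\in B$.
\end{lemma}

A \emph{Wang tile} is a unit square with coloured edges. A tiling places tiles from a given finite set on the cells of $\Z^2$, without rotation, so that abutting edges have equal colours. It is \emph{periodic} if it is invariant under a subgroup of finite index. By compactness, a tile set that tiles arbitrarily large squares tiles the plane.

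\begin{lemma}[Berger \cite{Berger}; Gurevich and Koryakov \cite{GK}]\label{wang}
It is undecidable whether a finite set of Wang tiles tiles the plane. Moreover, no decidable family of tile sets contains all those with no tiling and none of those with a periodic tiling.
\end{lemma}

\begin{lemma}\label{ten}
Let $\Phi$ be a set of nonnegative integer powers of $10$. Let $Y\subset\Z$ satisfy $|Y|\ge3$ and $Y-Y\subset\Phi-\Phi$. Then there is exactly one pair $(c,\epsilon)\in\Z\times\{\pm1\}$ with $Y\subset c+\epsilon\Phi$.
\end{lemma}
\pf Equal sums of at most nine powers of $10$ have the same terms. Thus a nonzero element of $\Phi-\Phi$ has a unique representation. Also, for elements of $\Phi$, the number $\gamma+\delta-\alpha-\beta$ lies in $\Phi-\Phi$ only if $\{\gamma,\delta\}$ meets $\{\alpha,\beta\}$.

Take $y_0\ne y_1$ in $Y$ and write $y_1-y_0=\beta-\alpha$. The only candidates for $(c,\epsilon)$ are $(y_0-\alpha,1)$ and $(y_0+\beta,-1)$. Any other $y\in Y$ has the form $y_0+\delta-\gamma$ with $\delta\ne\gamma$, and $y-y_1\in\Phi-\Phi$ forces $\gamma=\alpha$ or $\delta=\beta$. So either $y=y_0-\alpha+\delta$ with $\delta\notin\{\alpha,\beta\}$, or $y=y_0+\beta-\gamma$ with $\gamma\notin\{\alpha,\beta\}$. A number of the first kind minus a number of the second kind is not in $\Phi-\Phi$, and in particular is not zero. Hence only one kind occurs, and exactly one candidate works. \epf

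\section{Perturbation bounds}
Throughout this section the stencils are critical.

\subsection{A dichotomy for the optimal constant}

\begin{theorem}\label{dich}
Let $\mathbf f$ be a tuple of critical stencils on $\Z^d$.
\begin{description}
\item $(i)$ If $\mathbf f$ is resonant, then $K_p(\sigma)\ge1/\sigma$ for all $\sigma>0$ and all $p$, with equality for $p=\infty$.
\item $(ii)$ If $\mathbf f$ is not resonant, there is a constant $C$ such that, for all $\sigma\ge0$, $G$ and $p$, the block matrix $\mathbf M(\sigma,G)$ has the row $\mathcal W$-property and $\sum_i\alpha_i(\mathbf M(\sigma,G))\le C$.
\end{description}
In particular, $\mathbf f$ is uniformly stable if and only if it is not resonant.
\end{theorem}
\pf (i) Let $u$ be a mode with support $X\ni0$. Put $G_r=\{-r,\ldots,r\}^d$ and $X_r=X\cap G_r$. On $G_r$, choose a row representative $S$ that uses at each $x\in X_r$ a stencil $f_i$ obeyed by $x$. Let $z=S^{-1}(u|_{G_r})$, extended by zero, and let $w=1-\sigma uz$ on $X$. Then $w=1$ on $X\setminus X_r$. For $x\in X_r$, multiplying row $x$ of $Sz=u$ by $u(x)$ gives
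\[
(\sigma+f_i(0))\,w(x)=\sum_{v\in V_i}|f_i(v)|\,w(x+v).
\]
Set $\theta=\max_if_i(0)/(\sigma+f_i(0))<1$. It follows that $|w|\le1$ on $X$, and by induction that $|w|\le\theta^m$ on $X_{r-m\rho}$. Therefore
\begin{equation}\label{low}
\|S^{-1}\|_p\ge\frac{1-\theta^m}{\sigma}\Big(\frac{|X_{r-m\rho}|}{|X_r|}\Big)^{1/p}.
\end{equation}
Since $|X_r|$ grows at most polynomially, the last quotient has upper limit $1$ as $r\to\infty$. Letting $m\to\infty$ and using Lemma \ref{rep} gives the lower bound.

Every matrix $\sum_iD_iM_i$ is diagonally dominant with margin at least $\sigma$, so its inverse has infinity norm at most $1/\sigma$ \cite{Varah}. The identity in Lemma \ref{wlw}(a) now gives $K_\infty(\sigma)\le1/\sigma$.

(ii) Let $\mathcal E$ be the set of matrices $E$ indexed by $\Z^d$ with
\[
E(x,x)=\frac12,\qquad E(x,x+v)=-\frac{g(x+v)}2\sum_i\lambda_i(x)\frac{f_i(v)}{f_i(0)}\quad(v\ne0),
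\]
where $g(x)\in\{0,1\}$, $\lambda_i(x)\ge0$ and $\sum_i\lambda_i(x)\le1$. This set is translation invariant and compact under entrywise convergence, and $\|E\|_\infty\le1$ on it. The functions $\phi_m(E)=\sum_y|E^m(0,y)|$ are continuous, at most $1$, and nonincreasing in $m$.

Suppose that $\max_{\mathcal E}\phi_m=1$ for every $m$. By compactness, one $E$ has $\phi_m(E)=1$ for all $m$. Expand $E^m(0,y)$ as a sum over paths along nonzero entries. Equality implies that every point reachable from $0$ has absolute row sum $1$, and that paths from $0$ with the same length and endpoint have weights of the same sign. The diagonal is positive, so paths can be padded, and the sign depends only on the endpoint $y$. Call it $u(y)$, and put $u=0$ at unreachable points.

At a reachable point $x$, choose $i$ with $\lambda_i(x)>0$. Since the absolute row sum is $1$, no term of this row is lost or cancelled. Thus $E(x,x+v)$ has sign $s_i(v)$ for all $v\in V_i$, and $x$ obeys $f_i$. So $u$ is a nonzero mode, a contradiction.

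By translation invariance there are therefore $r$ and $\vartheta<1$ with $\|E^r\|_\infty\le\vartheta$ on $\mathcal E$. The matrix $E^m$ is a sum of at most $(2m\rho+1)^d$ shifted diagonal matrices, whence
\begin{equation}\label{neumann}
\|(I-E)^{-1}\|_p\le\sum_{m\ge0}(2m\rho+1)^d\vartheta^{\lfloor m/r\rfloor}<\infty\qquad(E\in\mathcal E).
\end{equation}
Given $S=\sum_iD_iM_i$, let $\Lambda=\sigma I+\sum_if_i(0)D_i$. Take $g=1_G$, and take $\lambda_i(x)=f_i(0)(D_i)_{xx}/\Lambda_{xx}$ on $G$ and $\lambda_i=0$ elsewhere. Then $E$ is block diagonal with respect to $G$ and its complement, and $S=2\Lambda(I-E)|_G$. As $\|\Lambda^{-1}\|_p\le1/\min_if_i(0)$, the assertion follows from \eqref{neumann}. \epf

\begin{remark}\label{semi}
For rational stencils, nonresonance can be confirmed by a finite search. By compactness it holds exactly when, for some $r$, no $u:G_{r+\rho}\to\{-1,0,1\}$ with $u(0)=1$ satisfies the mode condition at all points of $G_r$.
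\end{remark}

\subsection{The case of two blocks}
A mode may be irregular and may vanish on much of the lattice. We show that two stencils with a nonzero mode always have a mode that is a plane square wave.

\begin{theorem}\label{two}
A pair $(f_0,f_1)$ of critical stencils on $\Z^d$ is resonant if and only if there is $\xi\in\R^d$ such that
\begin{equation}\label{fourier}
\re\Big[\big(1-s_0(v)e^{\ii\xi\cdot v}\big)\overline{\big(1-s_1(w)e^{\ii\xi\cdot w}\big)}\Big]\le0
\quad\text{for all }v\in V_0,\ w\in V_1 .
\end{equation}
For such a $\xi$, the function $u(x)=(-1)^{\lfloor\xi\cdot x/\pi\rfloor}$ is a mode.
\end{theorem}

We use the identity
\begin{equation}\label{trig}
\re\big[(1-e^{\ii\pi\phi})\overline{(1-e^{\ii\pi\psi})}\big]
=4\sin\frac{\pi\phi}2\,\sin\frac{\pi\psi}2\,\cos\frac{\pi(\phi-\psi)}2 .
\end{equation}

\noindent\textbf{Proof of sufficiency.}
Fix $x,v,w$ and put $\theta=\xi\cdot x/\pi$. Choose $\phi,\psi\in[0,2)$ with $e^{\ii\pi\phi}=s_0(v)e^{\ii\xi\cdot v}$ and $e^{\ii\pi\psi}=s_1(w)e^{\ii\xi\cdot w}$. Then
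\[
s_0(v)u(x+v)=(-1)^{\lfloor\theta+\phi\rfloor},\qquad s_1(w)u(x+w)=(-1)^{\lfloor\theta+\psi\rfloor}.
\]
By \eqref{trig}, the inequality \eqref{fourier} means that
\begin{equation}\label{lin}
\phi=0\quad\text{or}\quad\psi=0\quad\text{or}\quad|\phi-\psi|\ge1.
\end{equation}
If, say, $\psi-\phi\ge1$, then $\theta$ lies in $[\theta+\psi-2,\theta+\phi]$. This interval has length at most $1$, so $\theta$ has the same integer part as one of its endpoints. Thus in every case $s_0(v)u(x+v)=u(x)$ or $s_1(w)u(x+w)=u(x)$. If the first equation fails for one $v$, the second holds for all $w$. Hence $x$ obeys $f_0$ or $f_1$. \epf

For necessity, assume that the pair is resonant. Let $F$ be the free abelian group whose basis is the disjoint union of $A=\{a_v:v\in V_0\}$ and $B=\{b_w:w\in V_1\}$. Define homomorphisms $P:F\to\Z^d$ and $\varepsilon:F\to\{\pm1\}$ by
\[
Pa_v=v,\quad Pb_w=w,\quad\varepsilon(a_v)=s_0(v),\quad\varepsilon(b_w)=s_1(w),
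\]
and let $H=\ker P$. We write $\Z A$ and $\N A$ for the integer and the nonnegative integer combinations of $A$, and likewise for $B$.

Every character of a subgroup of $\Z^d$ has the form $x\mapsto e^{\ii\xi\cdot x}$. If $\varepsilon=1$ on $H\cap\Z A$, then $\varepsilon$ induces a character of $P(\Z A)$. This gives $\xi$ with $s_0(v)e^{\ii\xi\cdot v}=1$ on $V_0$, so \eqref{fourier} holds. The same applies to $B$. We may therefore assume that there are $a^\pm\in\N A$ and $b^\pm\in\N B$, each with at most $r$ summands, such that
\begin{equation}\label{odd}
a^+-a^-,\ b^+-b^-\in H,\qquad\varepsilon(a^+-a^-)=\varepsilon(b^+-b^-)=-1 .
\end{equation}
Resonance and \eqref{odd} are in force in Lemmas \ref{basic}--\ref{height}.

For $U:F\to\{-1,0,1\}$, call $x$ an \emph{$A$-point} if $U(x+a)=U(x)\ne0$ for all $a\in A$. Define $B$-points likewise. Let $\Omega$ be the set of those $U$ for which every nonzero point is an $A$-point or a $B$-point, and
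\[
U(x+h)=\varepsilon(h)U(x)\qquad(x\in F,\ h\in H).
\]
This set is compact and translation invariant. If $u$ is a mode with $u(0)\ne0$, then $U(x)=\varepsilon(x)u(Px)$ belongs to $\Omega$ and $U(0)\neq0$.

A \emph{$B$-path} $\gamma$ is a finite sequence in $F$ with increments in $B$. List the values of $U$ along $\gamma$, delete the zeros and merge equal neighbours. The result is an alternating word $W(\gamma)$. Let $\nu(\gamma)$ be its number of sign changes. This number is additive when $\gamma$ is cut at a nonzero point.

\begin{lemma}\label{basic}
Let $U\in\Omega$.
\begin{description}
\item $(a)$ From every $x$, some $B$-path with fewer than $r$ steps leads to a point that is not a $B$-point. The same holds with $A$ in place of $B$. If $U(x)\ne0$, some $B$-path on which $U$ is constant leads from $x$ to an $A$-point.
\item $(b)$ For every $B$-path $\gamma$ and $a\in A$ we have $\nu(\gamma+a)\ge\nu(\gamma)-1$. If $\gamma$ ends at an $A$-point or at a zero of $U$, then $W(\gamma)$ is a subsequence of $W(\gamma+a)$.
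\end{description}
\end{lemma}
\pf (a) Otherwise $U(x+b^+)=U(x)=U(x+b^-)\ne0$, contrary to \eqref{odd}. For the last assertion, stop at the first point that is not a $B$-point.

(b) Each letter of $W(\gamma)$ comes from a group of nonzero points. Unless it ends $\gamma$, the last point of a group is followed by a different value. It is then not a $B$-point, so it is an $A$-point, and its value reappears at the same place on $\gamma+a$. \epf

\begin{lemma}\label{measure}
There is a translation invariant probability measure $\mu$ on $\Omega$ with $\mu\{U:U(0)\ne0\}>0$.
\end{lemma}
\pf Fix $U\in\Omega$ with $U(0)\ne0$. Let $\gamma(j)$ be the random walk from $0$ with independent uniform steps in $B$, and let $\gamma[\tau]$ be its path up to time $\tau$.

Given $x\in F$ and an integrable stopping time $\tau$, let $\tau'$ be the first $j\ge\tau$ for which $x+\gamma(j)$ is not a $B$-point. Lemma \ref{basic} gives $\mathbb E(\tau'-\tau)\le r|B|^r$. It also shows that $W(x+\gamma[\tau])$ is a subsequence of $W(x+a+\gamma[\tau'])$ for all $a\in A$.

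Iterate this step along the summands of $a^+$, and separately along those of $a^-$. Let $\tau''$ be the larger of the two resulting times. Then $\mathbb E(\tau''-\tau)\le c:=2r^2|B|^r$. Since $U(\cdot+a^+)=-U(\cdot+a^-)$, the word $W(x+a^++\gamma[\tau''])$ contains both $W(x+\gamma[\tau])$ and its negative as subsequences. It is therefore longer than $W(x+\gamma[\tau])$ whenever the latter is nonempty. Induction from $\tau_0=0$ gives stopping times with
\[
\mathbb E\tau_m\le cm,\qquad\nu(ma^++\gamma[\tau_m])\ge m .
\]

With probability at least $1/2$ we have $\tau_m\le2cm$. On this event, Lemma \ref{basic}(b) shows that $ma^++y+\gamma[2cm]$ contains at least $m/2$ nonzero points for every $y\in\N A$ with at most $m/2$ summands. Choose $y$ uniformly among the elements of $\N A$ whose coefficients are at most $m/(2|A|)$, and $j$ uniformly in $\{0,\ldots,2cm\}$, independently of each other and of the walk. Let $\mu_m$ be the law of $U(ma^++y+\gamma(j)+\cdot)$. Under $\mu_m$, the value at $0$ is nonzero with probability at least
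\[
\frac{m}{4(2cm+1)}\ge\frac1{12c}.
\]

A weak limit point $\mu$ has the same property. The averaging over $y$ makes $\mu$ invariant under $A$. The averaging over $j$ makes $\mu$ equal to the mean of its translates by the elements of $B$. Lemma \ref{cd}, applied to the measures of the translates of a cylinder set, gives invariance under $B$. \epf

\begin{lemma}\label{good}
Some $U\in\Omega$ has the following two properties.
\begin{description}
\item $(a)$ For every $x\in F$, both $x+\N B$ and $x-\N B$ contain $A$-points.
\item $(b)$ If a $B$-path $\gamma$ begins and ends at $A$-points, then $\nu(\gamma+a)=\nu(\gamma)$ for all $a\in A$.
\end{description}
\end{lemma}
\pf We show that $\mu$-almost every $U\not\equiv0$ has both properties.

(a) Let $Y_x$ be the event that $U\not\equiv0$ on $x+\Z B$. On $Y_x$ this coset contains an $A$-point, by Lemma \ref{basic}(a). So $Y_x\subset Y_{x+a}$, and by invariance the two events agree almost surely. Thus, for almost every $U\not\equiv0$, each coset of $\Z B$ contains an $A$-point $z$. Put $g=\sum_{b\in B}b$. By Poincar\'e recurrence, almost surely $z+mg$ is then an $A$-point for infinitely many positive and infinitely many negative $m$. This proves (a).

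(b) The inequality $\ge$ follows from Lemma \ref{basic}(b). Fix $a$ and a $B$-path $\gamma$ from $0$ to some $g\ne0$. Let $Y$ be the event that $0$ and $g$ are $A$-points and $\nu(\gamma+a)>\nu(\gamma)$. Let $\gamma_m$ be the concatenation of the paths $\gamma+jg$, $0\le j<m$, and let $N_m$ count the $j$ for which $U(jg+\cdot)\in Y$.

Cut $\gamma_m$ at the endpoints of these $N_m$ copies. The cut points are $A$-points, so $\nu$ is additive on both $\gamma_m$ and $\gamma_m+a$. Lemma \ref{basic}(b), applied to the other pieces, gives
\[
\nu(\gamma_m+a)-\nu(\gamma_m)\ge N_m-1 .
\]
Taking expectations yields $0\ge m\mu(Y)-1$ for all $m$, so $\mu(Y)=0$. There are only countably many paths, and (b) follows. \epf

\begin{lemma}\label{height}
There is a homomorphism $\lambda:F\to\R$ such that $e^{\ii\pi\lambda(h)}=\varepsilon(h)$ for $h\in H$, and
\begin{equation}\label{slope}
\lambda(a)\le0\le\lambda(b)\le\lambda(a)+1\qquad(a\in A,\ b\in B).
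\end{equation}
\end{lemma}
\pf Take $U$ from Lemma \ref{good}, and let $Z$ be its support. Write $x\preceq y$ if $y-x\in\N B$.

\emph{Step 1: for a $B$-path with endpoints in $Z$, the number $\nu$ depends only on the endpoints.}
Two such paths differ only in the order of their steps. Call $y$ \emph{exceptional} if some $B$-path $\gamma$ with endpoints in $Z$ has $y$ as an inner point, and exchanging the two steps at $y$ gives a path $\gamma'$ with $\nu(\gamma')<\nu(\gamma)$. It suffices to rule out exceptional points.

If $y$ is exceptional, deleting $U(y)$ from the list of values along $\gamma$ lowers the number of sign changes. So $U(y)$ is nonzero and differs from the next value, and $y$ is an $A$-point. By Lemma \ref{good}(a), we can prolong $\gamma$ and $\gamma'$ by common pieces until they begin and end at $A$-points. Lemma \ref{good}(b) then shows that $y+a$ is exceptional for every $a\in A$. Hence all of $y+\N A$ consists of $A$-points, contrary to Lemma \ref{basic}(a).

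\emph{Step 2: heights.}
Every finite subset of a coset $Q$ of $\Z B$ has a lower bound for $\preceq$ that is an $A$-point. By Step 1 there is thus a function $\eta:Z\to\Z$, unique up to a constant on each coset, such that
\[
\eta(y)-\eta(x)=\nu(\gamma)
\]
for all $B$-paths $\gamma$ from $x\in Z$ to $y\in Z$. Choose the constants so that $U=(-1)^\eta$ on $Z$. By Lemma \ref{good}(b), the difference $\eta(z+a)-\eta(z)$ has one value $\Delta(Q,a)$ for all $A$-points $z\in Q$, and this value is even. For $x\in Q$ define
\begin{gather*}
\hat\eta(x)=\min\{\eta(z):z\in Z,\ z\succeq x\},\\
c(x,b)=\hat\eta(x+b)-\hat\eta(x),\qquad c(x,a)=\hat\eta(x+a)-\hat\eta(x)-\Delta(Q,a).
\end{gather*}
The minimum exists by Lemma \ref{good}(a), because $\eta$ is nondecreasing for $\preceq$. The numbers $c$ do not depend on the additive constants in $\eta$. Translation by $h\in H$ preserves $Z$, the $A$-points and $\nu$. Moreover, $(-1)^{\hat\eta(x)}$ is the value of $U$ at a minimizer. Consequently, for $g\in A\cup B$,
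\begin{equation}\label{equiv}
c(x+h,g)=c(x,g),\qquad(-1)^{\hat\eta(x+h)}=\varepsilon(h)(-1)^{\hat\eta(x)}.
\end{equation}

\emph{Step 3: for all $x\in F$, $a\in A$ and $b\in B$,}
\begin{equation}\label{local}
c(x,a)\le0\le c(x,b)\le c(x,a)+1 .
\end{equation}
For this step, adjust the constant on $Q+a$ so that $\Delta(Q,a)=0$. The middle inequality is clear. By Lemma \ref{basic}(a), the minimum defining $\hat\eta(x)$ is attained at an $A$-point $z$. Then $\hat\eta(x+a)\le\eta(z+a)=\hat\eta(x)$, which is the first inequality.

For the last one, write $m=\hat\eta(x+a)=\eta(y+a)$ with $y\succeq x$ and $y+a\in Z$. We must show that $\hat\eta(x+b)\le m+1$. Take a $B$-path through $y$ and $y+b$ from an $A$-point $z_0$ to an $A$-point $z_1$. We have $\eta(z_0)=\eta(z_0+a)\le m$. If $\eta(z_1)\le m+1$, we are done, since $z_1\succeq x+b$. Otherwise the path has a last point $z\in Z$ with $\eta(z)=m+1$. This point is not a $B$-point, so it is an $A$-point, and $\eta(z+a)=m+1>\eta(y+a)$. This excludes $z\preceq y$. Hence $z\succeq y+b\succeq x+b$, as required.

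\emph{Step 4: the numbers $c$ are the increments of one function on $F$.}
By construction, the signed sum of $c$ around a unit square with a side in $B$ is zero. For $a,a'\in A$, the sum
\[
\kappa=c(x,a)+c(x+a,a')-c(x,a')-c(x+a',a)
\]
is a signed sum of four numbers $\Delta$. So it is even and depends only on the coset $Q$ of $x$. By \eqref{local}, each of the four values of $c$ is $0$ or $-1$. If $\kappa\ne0$, then $c(\cdot,a)=-1$ throughout $Q$ or $c(\cdot,a')=-1$ throughout $Q$. Now \eqref{local} gives $c(\cdot,b)=0$ on $Q$ for all $b\in B$, so $\hat\eta$ is constant on $Q$. This contradicts \eqref{equiv} with $h=b^+-b^-$.

Hence there is $\Psi:F\to\Z$ with $\Psi(x+g)-\Psi(x)=c(x,g)$ for $g\in A\cup B$, and we can take $\Psi\equiv\hat\eta\pmod2$. By \eqref{equiv}, for $h\in H$ the integer $\Psi(x+h)-\Psi(x)$ does not depend on $x$, and it is odd exactly when $\varepsilon(h)=-1$.

For $g\in F$, average the bounded function $\Psi(\cdot+g)-\Psi$ over growing cubes in $F$. Along a subsequence all these averages converge, and we call their limits $\lambda(g)$. Shifting the cubes by a fixed vector does not affect the limits, so $\lambda$ is additive. It has the required values on $H$, and \eqref{slope} is the average of \eqref{local}. \epf

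\noindent\textbf{Proof of necessity in Theorem \ref{two}.}
The character $x\mapsto\varepsilon(x)e^{\ii\pi\lambda(x)}$ of $F$ is trivial on $H$. It therefore equals $e^{\ii\xi\cdot Px}$ for some $\xi\in\R^d$. Thus $s_0(v)e^{\ii\xi\cdot v}=e^{\ii\pi\lambda(a_v)}$ and $s_1(w)e^{\ii\xi\cdot w}=e^{\ii\pi\lambda(b_w)}$. Now \eqref{trig} and \eqref{slope} give \eqref{fourier}. \epf

\begin{cor}\label{dec}
Uniform stability of rational critical stencils is decidable if $k\le1$, and also if $d=1$.
\end{cor}
\pf For $k=1$, restrict $\xi/\pi$ to $[0,2]^d$. By \eqref{lin}, condition \eqref{fourier} is a finite Boolean combination of rational linear inequalities in $\xi/\pi$. For $k=0$, repeat the stencil.

For $d=1$, modes correspond to bi-infinite walks in the finite overlap graph of the words of length $2\rho+1$ that satisfy the mode condition at their centre. A nonzero mode exists exactly when some nonzero word can be reached from a cycle and can reach a cycle. \epf

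\section{The case of three blocks}
In this section intervals are intervals of integers. We first encode tilings by sets with forbidden differences, and then enforce such sets with three stencils.

\begin{lemma}\label{code}
From a nonempty set $\mathcal T$ of Wang tiles one can compute a positive multiple $\ell$ of $3$ and a finite set $\mathcal F\subset\Z^2\setminus\{0\}$ containing $(0,\ell/3)$, with the following properties.
\begin{description}
\item $(a)$ If $\mathcal T$ tiles the plane, there is $R\subset\Z^2$ with $(R-R)\cap\mathcal F=\varnothing$ such that
\begin{equation}\label{thick}
\text{for all $t,y$ there is $j\in[0,\ell]$ with }[t,t+\ell]\times\{y+j\}\subset R .
\end{equation}
A periodic tiling gives a periodic $R$.
\item $(b)$ Let $R\subset\Z^2$ be nonempty with $(R-R)\cap\mathcal F=\varnothing$. Suppose that $R$ meets $\{t'\}\times[y',y'+\ell]$ whenever $(t,y)\in R$, $t'\in\{t,t+2\ell\}$ and $|y'-y|\le\ell$. Then $\mathcal T$ tiles the plane.
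\end{description}
\end{lemma}
\pf A \emph{label} is a triple $\lambda=(i_1,i_2,w)\in(\Z/5\Z)\times(\Z/3\Z)\times\mathcal T^5$. Call a pair $(\lambda,\lambda')$ \emph{$(m,n)$-compatible} if $i_1'-i_1\equiv m$, $i_2'-i_2\equiv n$, and placing $w$ on $[0,4]\times\{0\}$ and $w'$ on $[m,m+4]\times\{n\}$ gives a valid partial tiling. This includes agreement on common cells.

Assign distinct positive powers $\varphi(\lambda)$ of $10$ to the labels, let $J$ be the largest, and put $\ell=12J$. For $j\in\{0,1\}$, call $(2\ell j,y)$ \emph{allowed} if
\begin{equation}\label{allowed}
y=8Jn+\varphi(\lambda')-\varphi(\lambda)
\end{equation}
for some $(m,n)$-compatible pair with $|m-2j|\le1$. Let $\mathcal F$ consist of the nonzero vectors $(2\ell j,y)$ with $j\in\{0,1\}$ and $|y|\le24J$ that are not allowed. It is computable and contains $(0,4J)$.

(a) Given a tiling, let $\lambda(m,n)$ consist of the residues of $m$ and $n$ and the tiles on $[m,m+4]\times\{n\}$. Put
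\[
R=\bigcup_{m,n}\ [\ell m,\ell m+2\ell-1]\times\{8Jn+\varphi(\lambda(m,n))\}.
\]
If two points from the segments $(m,n)$ and $(m',n')$ have horizontal difference $2\ell j$, then $|m'-m-2j|\le1$, so their difference is allowed. For \eqref{thick}, take $m=\lfloor t/\ell\rfloor$. The heights of the segments with this $m$ have gaps at most $9J<\ell$. The assertion on periodicity is clear.

(b) By the hypothesis we can choose, successively, points
\[
(t_0+2\ell j,\ 8Jn+g(j,n))\in R\qquad(j,n\in\N)
\]
with $|g(j+1,0)-g(j,0)|\le6J$ and $|g(j,n+1)-g(j,n)|\le6J$.

Consider two different index pairs whose differences satisfy $\Delta j\in\{0,1\}$, $|\Delta n|\le2$ and $|\Delta g|\le6J$. The difference of the two points is nonzero and has vertical component at most $22J$ in modulus, so it is allowed. The integer $n$ in \eqref{allowed} must be $\Delta n$. Hence
\begin{equation}\label{dg}
\Delta g=\varphi(\lambda')-\varphi(\lambda)
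\end{equation}
for an $(m,\Delta n)$-compatible pair with $|m-2\Delta j|\le1$. The residues show that $\lambda\ne\lambda'$, so $0<|\Delta g|<J$.

This applies to all vertical neighbours, and to horizontal neighbours with $n=0$. If it applies to $(j,n)$ and $(j+1,n)$, then $|g(j+1,n+1)-g(j,n+1)|<3J$, so it applies in the next row. Thus it applies to all neighbours, and then to any two index pairs in a window $[j,j+1]\times[n,n+2]$.

The six values of $g$ in a window are distinct and satisfy the hypothesis of Lemma \ref{ten}. Neighbouring windows share at least three values, so they have the same pair $(c,\epsilon)$. Therefore
\[
g(j,n)=c+\epsilon\varphi(\lambda(j,n))
\]
for some labels $\lambda(j,n)$. Restrict these labels to $[0,N]^2$. If $\epsilon=-1$, replace $\lambda(j,n)$ by $\lambda(N-j,N-n)$. Representations in \eqref{dg} are unique. Hence horizontal neighbours are now $(m,0)$-compatible with $m\in\{1,2,3\}$, and vertical neighbours are $(m,1)$-compatible with $m\in\{-1,0,1\}$.

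The signed sum of these shifts $m$ around a unit square is divisible by $5$ and has modulus at most $4$, so it vanishes. The shifts are therefore the increments of a function $m(j,n)$ with $m(0,0)=0$. Place the word of $\lambda(j,n)$ on $[m(j,n),m(j,n)+4]\times\{n\}$. In each row the words advance by $1$, $2$ or $3$, and consecutive words agree on their overlap. So each row is validly tiled.

A column $x$ with $m(j,n)<x\le m(j+1,n)$ meets the words of both $(j,n)$ and $(j,n+1)$. Thus rows $n$ and $n+1$ match in that column. Since $m(0,n)\le n$ and $m(N,n)\ge N-n$, the cells $(x,n)$ with $N/3<x\le2N/3$ and $0\le n\le N/3$ are validly tiled. As $N$ is arbitrary, $\mathcal T$ tiles the plane. \epf

Put $L=2\ell$. We define three stencils on $\Z^2$ by listing their signed supports:
\begin{equation}\label{stencils}
\begin{aligned}
&s_0(1,0)=1, && s_0(L+1,0)=-1;\\
&s_1(1,1)=1, && s_1(\ell+1,y)=-1\quad(0\le y\le\ell+1);\\
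&s_2(Lt+i,y)=-(-1)^t && (1\le i\le\ell,\ \ |t|\le3\ell,\ \ |y|\le3\ell),\\
&s_2(Lt,y)=-(-1)^t && ((t,y)\in\mathcal F).
\end{aligned}
\end{equation}
Set $f_i(v)=-s_i(v)$ on $V_i$ and $f_i(0)=|V_i|$. These stencils are critical.

\begin{lemma}\label{red}
The triple \eqref{stencils} is resonant if and only if $\mathcal T$ tiles the plane. A periodic tiling gives a periodic nonzero mode. No pair of the three stencils is resonant.
\end{lemma}
\pf Suppose that $\mathcal T$ tiles the plane, and take $R$ from Lemma \ref{code}(a). For $0\le i\le\ell$, let $\Pi(t,i,y)$ be the statement
\[
[t,t+i-j]\times\{y+j\}\subset R\quad\text{for some }j\in[0,i].
\]
Define $u$ on all of $\Z^2$ by
\begin{align*}
u(Lt+i,y)&=-(-1)^t &&(1\le i\le\ell),\\
u(Lt,y)&=(-1)^t\text{ if }(t,y)\in R,\text{ and }-(-1)^t\text{ otherwise},\\
u(Lt-i,y)&=(-1)^t\text{ if }\Pi(t,i,y),\text{ and }0\text{ otherwise}&&(0<i<\ell).
\end{align*}
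By \eqref{thick}, $\Pi(t,\ell,y)$ always holds. Thus for all $0\le i\le\ell$ we have $u(Lt-i,y)=(-1)^t$ exactly when $\Pi(t,i,y)$ holds. The nonzero points are of three kinds.
\begin{itemize}
\item A point $(Lt+i,y)$ with $0\le i<\ell$ and value $-(-1)^t$ obeys $f_0$.
\item Consider $(Lt-i,y)$ with $1\le i\le\ell$, and let $j$ witness $\Pi(t,i,y)$. If $j=0$, then $\Pi(t,i-1,y)$ and $\Pi(t+1,i-1,y)$ hold, so the point obeys $f_0$. If $j\ge1$, then $\Pi(t,i-1,y+1)$ holds, and the whole column $Lt-i+\ell+1$ has value $-(-1)^t$. So the point obeys $f_1$.
\item A point $(Lt,y)$ with $(t,y)\in R$ obeys $f_2$, because $R-R$ avoids $\mathcal F$.
\end{itemize}
Hence $u$ is a nonzero mode, and it is periodic if $R$ is.

Conversely, let $u$ be a nonzero mode. Assign to each nonzero point a stencil that it obeys, and call the points assigned $f_2$ \emph{roots}. From a point assigned $f_0$ we step by $(1,0)$, and from a point assigned $f_1$ we step by $(1,1)$. This walk preserves the value of $u$ and stops at the first root. It yields the following fact.
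\begin{quote}
$(*)$ If $u(x,y)\ne0$ and $u(x+\ell+1,y+j)=-u(x,y)$ for $0\le j\le\ell+1$, then the walk from $(x,y)$ reaches a root within $\ell$ steps.
\end{quote}
Not all nonzero points are assigned $f_0$, since then $u(x+L+1,y)$ would equal both $u(x,y)$ and $-u(x,y)$ at such a point. A point assigned $f_1$ satisfies the hypothesis of $(*)$. So a root exists. After a translation and a change of sign, the origin is a root with value $1$. Put
\[
R=\{(t,y):(Lt,y)\text{ is a root with value }(-1)^t\}.
\]
The last line of \eqref{stencils} shows that $R-R$ avoids $\mathcal F$.

We verify the remaining hypothesis of Lemma \ref{code}(b) at $(0,0)\in R$. The argument at any other point of $R$ is the same after a translation and a change of sign. Let $t'\in\{0,2\ell\}$ and $|y'|\le\ell$. As $t'$ is even and $Lt'-\ell=L(t'-1)+\ell$, the root at the origin forces
\[
u(Lt'-\ell,y')=1,\qquad u(Lt'+1,y)=-1\quad(|y|\le3\ell).
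\]
By $(*)$, the walk from $(Lt'-\ell,y')$ reaches a root $(Lt'-i,y'')$ with value $1$, where $0\le i\le\ell$ and $y''\in[y',y'+\ell]$. If $i\ge1$, then $s_2(-Lt'+i,-y'')=-1$, and this root forces $u(0,0)=-1$, which is false. So $i=0$ and $(t',y'')\in R$. By Lemma \ref{code}(b), $\mathcal T$ tiles the plane.

Finally, we show that every assignment uses all three stencils. We have seen that it uses $f_2$. The walk in the last paragraph has exactly $\ell$ steps. If $f_1$ is unused, then $y''=y'$, and if $f_0$ is unused, then $y''=y'+\ell$. Take $t'=0$, with $y'=\ell/3$ in the first case and $y'=-2\ell/3$ in the second. This gives $(0,\ell/3)\in R$, although $(0,0)\in R$ and $(0,\ell/3)\in\mathcal F$. Hence no pair has a nonzero mode. \epf

\begin{theorem}\label{three}
It is undecidable whether a given triple of critical stencils on $\Z^2$ is uniformly stable. This remains true for triples whose off-centre coefficients lie in $\{-1,0,1\}$ and whose pairs are all uniformly stable. For fixed $d$ and $k$, uniform stability of rational critical stencils is decidable if and only if $d=1$ or $k\le1$.
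\end{theorem}
\pf The first two assertions follow from Lemma \ref{wang}, Lemma \ref{red} and Theorem \ref{dich}. Resonance is unchanged if we repeat a stencil or embed $\Z^2$ in $\Z^d$ as a coordinate plane. This covers all $d,k\ge2$, and Corollary \ref{dec} covers the other cases. \epf

\begin{cor}\label{growth}
For every computable $g:\N\to\N$ there is a triple of critical stencils on $\Z^2$, with off-centre coefficients in $\{-1,0,1\}$ and some radius $\rho$, such that
\[
g(\rho)<\sup_{\sigma>0}K_\infty(\sigma)<\infty .
\]
\end{cor}
\pf Suppose not. Given a triple with such coefficients, search for a rational $\sigma>0$, a cube $G$ and a row representative with $\|S^{-1}\|_\infty>g(\rho)$. By \eqref{low}, the search succeeds if the triple is resonant. By Lemma \ref{rep} and our supposition, it fails otherwise. Running it in parallel with the search in Remark \ref{semi} decides resonance, contrary to Theorem \ref{three}. \epf

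The construction also applies to consistent difference schemes. Consider the model equation
\[
\min_{0\le i\le2}\{z-\Delta z+q_i\}=0
\]
on the two-dimensional unit torus, where the control enters only through the source term. Let $\Delta_h$ be the five-point Laplacian on the periodic grid with $h=1/N$. By a \emph{scheme} we mean a triple of rational stencils $g_i$ with $\sum_vg_i(v)=1$. Its blocks are
\[
M_i=T_i(I-\Delta_h),\qquad(T_iz)(x)=\sum_vg_i(v)z(x+hv).
\]
Each $M_i$ is consistent with $I-\Delta$, but it need not be monotone.

\begin{cor}\label{hjb}
Call a scheme stable if its blocks have the row $\mathcal W$-property for all $N$ and $\sup_N\Lip_\infty(\mathbf M)<\infty$. Call it singular if the row $\mathcal W$-property fails for infinitely many $N$. No decidable family of schemes contains all stable schemes and no singular scheme.
\end{cor}
\pf Each stencil in \eqref{stencils} has a positive off-centre coefficient, and so has a positive sum. Divide it by this sum to obtain $g_i$. This preserves criticality and modes. For every tuple in $\mathcal D$ we have $S=(\sum_iD_iT_i)(I-\Delta_h)$, and $\|(I-\Delta_h)^{-1}\|_\infty\le1$ by the maximum principle.

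Suppose that $\mathcal T$ has no tiling. Extend the $D_i$ periodically to $\Z^2$. As in the proof of Theorem \ref{dich}(ii), $\sum_iD_iT_i$ is the restriction of $2\Lambda(I-E)$ to periodic functions, with $E\in\mathcal E$. So \eqref{neumann} shows that the scheme is stable.

Suppose that $\mathcal T$ has a periodic tiling. Then there is a nonzero mode $u$ that is $N$-periodic for infinitely many $N$. For these $N$, select at each point of the support of $u$ a stencil that it obeys. The selected rows involve only values on the support and annihilate $u$. Thus $\sum_iD_iT_i$ is block triangular with a singular diagonal block, and the scheme is singular. Lemma \ref{wang} completes the proof. \epf

\section{Examples}
We compare \eqref{fourier} with tests based on the symbols $\hat f_i(\xi)=\sum_vf_i(v)e^{\ii\xi\cdot v}$.

\medskip
\textbf{Example 5.1} If all off-centre coefficients are nonpositive, as for the monotone five-point scheme behind \cite[Example 5.3]{WLW}, then $u\equiv1$ is a mode. So $K_\infty(\sigma)=1/\sigma$. Over all grids, the estimate $(k+1)/\sigma$ loses exactly the factor $k+1$.

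\medskip
\textbf{Example 5.2} Let $f_0,f_1$ be critical and symmetric, that is, $f_i(-v)=f_i(v)$. Adding \eqref{fourier} for $(v,w)$ and $(-v,w)$ gives
\[
\big(1-s_0(v)\cos(\xi\cdot v)\big)\big(1-s_1(w)\cos(\xi\cdot w)\big)\le0 .
\]
Both factors are nonnegative. Thus \eqref{fourier} holds exactly when $\hat f_0(\xi)=0$ or $\hat f_1(\xi)=0$. A symmetric pair is therefore uniformly stable if and only if neither symbol has a zero.

\medskip
\textbf{Example 5.3} Let $d=1$, let $f_0$ take the values $2,-1,1$ at $0,1,2$, and let $f_1(v)=f_0(-v)$. Both symbols have real part $2-\cos\xi+\cos2\xi\ge7/8$. Hence every constant convex combination of $M_0$ and $M_1$ has an inverse of spectral norm at most $8/7$, for all $\sigma$ and $G$. Nevertheless \eqref{fourier} holds at $\xi=\pi/2$, and $\ldots,1,1,-1,-1,\ldots$ is a mode. So $K_2(\sigma)\ge1/\sigma$, and freezing the choice of block does not detect resonance.

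\medskip
\textbf{Example 5.4} Let $f_0$ take the values $20,-18,1,-1$ at $0,1,2,3$, and again let $f_1(v)=f_0(-v)$. For the pairs $w=-v$, condition \eqref{fourier} says that $\cos\xi\ge0$, $\cos2\xi\le0$ and $\cos3\xi\ge0$. This forces $\xi\equiv\pm\pi/2\pmod{2\pi}$. At these frequencies the pair $(v,w)=(1,-3)$ gives the value $2>0$. Hence $(f_0,f_1)$ is uniformly stable. The energy condition $\re\big(\hat f_0\overline{\hat f_1}\big)>0$ does not detect this, since its left side equals $-169/2$ at $\xi=\pi/3$.

\section{Conclusion}
For blocks generated by fixed critical stencils and a margin $\sigma$, the order $1/\sigma$ of the bound in \cite{WLW} is either exact over all grids or can be replaced by a constant. For two blocks, the Fourier condition \eqref{fourier} separates these cases. For three or more blocks in dimension at least two, no algorithm does so. Every decidable sufficient condition for a bound independent of the margin must therefore miss some uniformly stable stencils. The reduction uses stencils of unbounded radius that are neither symmetric nor monotone. We do not know whether the problem is decidable for three symmetric stencils.

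\end{document}
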